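# Self-piloted Gradient-based Sampling: The Oracle Risk for Least-squares on Every Data Set

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gradient-based sampling selects data points with probabilities proportional to their gradients at a pilot estimate, and then solves a weighted least-squares (LS) problem. We ask what happens when the output is required to be its own pilot, with the random numbers held fixed. Such a fixed point always exists: it is a support vector regression with random tube widths, and the subsample is its set of support vectors. Our main result determines its mean squared error. With gradients measured in the natural norm, this error is at most $1+O((d/r)^{1/4})$ times the optimal first-order variance of importance sampling, where $r$ is the subsample size and $d$ is the dimension. The bound holds for every data set and every $r\ge d$. It has no logarithmic factor and needs no lower bound on the probabilities. A two-sided version identifies the risk to leading order, and a dimension-free version covers ridge and kernel ridge regression. The fixed point can be computed exactly from one $O(nd)$ screening pass followed by convex problems on the retained points.

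## 1 Introduction

A large LS problem can be solved approximately on a weighted random subsample. Zhu [1] proposed to let the sampling probabilities depend on the responses, through the gradient of each data point at a pilot estimate. At the full-data solution, these probabilities minimize the variance of the sampled gradient. The same principle underlies optimal subsampling [2–4].

For LS, the principle has a weak spot. A point that the pilot fits well is almost never selected, although it may be needed to determine the solution. When such a point is selected, its weight is very large. Even the exact solution can be a bad pilot (Section 5). The usual remedy is to keep the probabilities away from zero and to argue asymptotically.

Zhu suggests a previous fit as a natural pilot. We take this suggestion to its limit: **can the fit be its own pilot, and how accurate is it then?** The subsample and the estimate now determine each other, so the selections are no longer independent. We show that this circularity removes the weak spot. A point that is left out must be fitted well by the *final* estimate, because otherwise it would have been selected.

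On the theoretical side, we prove that the self-piloted fit is close in mean square to the linear term of the oracle procedure, which knows the full-data solution. The error bound has a universal constant. It yields the optimal leading constant whenever $r/d\to\infty$, uniformly over all data sets. In comparison, a Poisson subsample with probabilities fixed in advance can need $d\log d$ points just to have full rank. On the computational side, an ordinary pilot remains useful for screening, where its quality affects the running time but not the answer.

Section 2 sets up the problem and Section 3 gives the algorithm. Section 4 contains the error bounds, and Section 5 compares them with what a fixed pilot can do. All proofs are in the Supplementary.

*Notation*: $\|\cdot\|$ is the Euclidean norm, $\|b\|_H^2=b^THb$, and $t_+=\max\{t,0\}$. The letter $C$ denotes a universal constant whose value may change from line to line. We use the convention $0/0=0$.

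## 2 Problem Set-up

The data are a fixed $n\times d$ matrix $X$ with nonzero rows $x_i^T$ and a fixed vector $y$. No model is assumed. Let $e_i(\beta)=y_i-x_i^T\beta$ and
$$
L(\beta)=\frac12\sum_{i=1}^n e_i(\beta)^2+\frac\gamma2\|\beta\|^2,\qquad \gamma\ge0 .
$$
The problem in [1] is $\gamma=0$. We assume that $H=X^TX+\gamma I$ is invertible, and write
$$
\hat\beta=H^{-1}X^Ty,\qquad e_i=e_i(\hat\beta),\qquad h_i=x_i^TH^{-1}x_i,\qquad d_\gamma=\sum_i h_i\le d .
$$
Note that $\|\beta-\hat\beta\|_H^2=2\{L(\beta)-L(\hat\beta)\}$ and that $d_0=d$.

Fix scales $\tau_i>0$, and let $U_1,\dots,U_n$ be independent and uniform on $(0,1)$. Gradient-based Poisson sampling with pilot $\beta$ has three steps:

(a) Set $p_i(\beta)=\min\{1,|e_i(\beta)|/\tau_i\}$.

(b) Set $s_i=1$ if $U_i<p_i(\beta)$, and $s_i=0$ if $U_i>p_i(\beta)$.

(c) Minimize over $b$ the weighted loss
$$
\frac12\sum_i\frac{s_i}{p_i(\beta)}\,e_i(b)^2+\frac\gamma2\|b\|^2. \tag{1}
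$$

The algorithm of [1] has $\tau_i=\tau/\|x_i\|$, where $\tau$ is the normalizing constant. Measuring gradients in the $H^{-1}$ norm gives $\tau_i=\tau/\sqrt{h_i}$.

The benchmark is the oracle, which uses $p_i^*=p_i(\hat\beta)$. Its subsample is $S^*=\{i:U_i<p_i^*\}$, whose size has mean and variance
$$
r=\sum_ip_i^*,\qquad v=\sum_ip_i^*(1-p_i^*).
$$
Its linear term and first-order variance are
$$
\beta^{\rm lin}=\hat\beta+H^{-1}\sum_i\Big(\frac{1\{i\in S^*\}}{p_i^*}-1\Big)e_ix_i,
\qquad
V=E\|\beta^{\rm lin}-\hat\beta\|_H^2=\sum_i h_i\Big(\frac{e_i^2}{p_i^*}-e_i^2\Big).
$$
The vector $\beta^{\rm lin}$ depends on $\hat\beta$, so it is not an estimator. The question is when a weighted subsample fit really has risk $V$.

**Related Work.** [2–4] derive probabilities that minimize the first-order variance. In particular, [4] treats Poisson sampling in fixed dimension, with all probabilities at least of order $r/n$. Wang and Xi [5] expand the risk to second order and obtain a relative excess of order $r^{-2/3}$. This is a faster rate in $r$ than ours, but it is for fixed dimension and for smooth rules bounded away from zero. Rule (a) has neither property. Asymptotic theory for piloted sampling with kernels is given in [6].

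The standard finite-sample results have the form $O(d/r)\sum_ie_i^2$. They need $r\gtrsim d\log d$ for leverage sampling [7], and $r\gtrsim d$ for the dependent selection of Chen and Price [8]. Square roots of leverage scores are used in [9]. We know of no published bound that attains the constant in $V$ uniformly over data sets. Our subject is inverse-probability weighted fits. Methods that use full-data gradients [10] can be more accurate, and $V$ is not a lower bound for them.

We borrow several ideas. Holding the $U_i$ fixed is the permanent random number device of survey sampling [11]. Tube losses and leave-one-out arguments for them come from support vector machines [12]. Discarding small residuals with a deterministic threshold appears in [13]. Writing a convex function as a mixture of hinges is classical. Samples that are cut out by their own solution occur in [14, 15]. Our count of ties is the one used for quantile regression [16], and Theorem 1 is a representation of Bahadur type [17]. Lemma 3 uses the Gaussian smoothing method of [18, 19].

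## 3 Self-piloted Sampling Algorithm

Call $i$ a *tie* at $\beta$ if $U_i=p_i(\beta)$. At a tie, we allow any $s_i\in[0,1]$ in step (b). We say that $\beta$ is **self-piloted** if it minimizes (1) for some such choice. The scales $\tau_i$ are held fixed in this definition.

Define
$$
\rho_i(t)=\tau_i(|t|-\tau_iU_i)_++\tfrac12(|t|-\tau_i)_+^2,
\qquad
L_U(\beta)=\sum_i\rho_i(e_i(\beta))+\frac\gamma2\|\beta\|^2. \tag{2}
$$

**Proposition 1.** *A vector is self-piloted if and only if it minimizes the convex function $L_U$. Minimizers exist and are bounded uniformly in $U$. For every fixed $\beta$, $EL_U(\beta)=L(\beta)$. Almost surely, at every $\beta$ the rows of the ties are linearly independent, so there are at most $d$ ties.*

Let $\tilde\beta$ be the minimizer of $L_U$ of smallest norm. Let $S=\{i:s_i>0\}$ be its subsample and $B$ its set of ties. Linear independence makes the $s_i$ unique almost surely.

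**Why the gradient rule is special.** The first term of $\rho_i$ is a support vector loss with tube half-width $\tau_iU_i$. The second term acts only where the probability is capped at one. If the probability were proportional to $|t|^a$, a selected point with residual $t$ would have a weighted residual of size proportional to $|t|^{1-a}$. This is nondecreasing in $|t|$ exactly when $a\le1$. So the gradient rule, $a=1$, is the steepest power rule for which these losses are convex.

**Choosing the scale.** One can set $\tau$ as in [1], from a rough fit that is independent of $U$. Our results hold for every $\tau>0$. A poor choice changes $r$, and the guarantees then apply to that value of $r$.

**Screening.** A point contributes nothing to (2) while its residual stays inside its tube. This leads to Algorithm 1.

---

**Algorithm 1** *Self-piloted gradient-based sampling*

- **Screening:**
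  (1) Take any starting point $\beta_0$ independent of $U$. In one pass, compute $R_i=(\tau_iU_i-|e_i(\beta_0)|)/\|x_i\|$ and $R_0=(\sum_i\|x_i\|/\tau_i)^{-1}$. Set $R=R_0$.
- **Estimation:**
  (2) Let $A(R)=\{i:R_i<R\}$. Find the smallest-norm minimizer $b$ of (2) with the sum restricted to $A(R)$.
- **Certification:**
  (3) If $\|b-\beta_0\|<R$, return $b$. Otherwise double $R$ and repeat step (2).

---

**Proposition 2.** *Algorithm 1 returns exactly $\tilde\beta$, with final radius at most $\max\{R_0,2\|\tilde\beta-\beta_0\|\}$. For fixed $\beta_0$ and $R$,*
$$
E|A(R)|\le r+(R+\|\beta_0-\hat\beta\|)/R_0 .
$$

*Remarks on Algorithm 1.* (a) For $\tau_i=\tau/\|x_i\|$, screening costs $O(nd)$, as in [1]. Step (2) is a convex quadratic program, so it costs more than one LS solve of the same size.

(b) Take these scales, $\gamma=0$ and $r\ge d$, and let $\bar d=\operatorname{tr}(H)/\lambda_{\min}(H)$. The proof of Corollary 1 shows that $\|\tilde\beta-\hat\beta\|=O_p(\tau\sqrt r/\lambda_{\min}(H))$. If $\beta_0$ has the same order of accuracy, the working sets contain at most $r+O_p(\bar d\sqrt r)$ points.

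## 4 Error Bound Analysis

Define
$$
\kappa=\max_i\tau_i\sqrt{h_i},\qquad \nu=\max\{V/\kappa^2,\ d_\gamma\},\qquad
\varepsilon(t)=\min\Big\{\Big(\frac dt\Big)^{1/4},\Big(\frac{d_\gamma}t\Big)^{1/6}\Big\}.
$$
For ordinary LS, $\varepsilon(t)=(d/t)^{1/4}$ when $t\ge d$.

**Theorem 1.** *For all $X$, $y$, $\gamma$ and $\tau_1,\dots,\tau_n$ as above,*
$$
\Big|E\|\tilde\beta-\hat\beta\|_H^2-V\Big|+E\|\tilde\beta-\beta^{\rm lin}\|_H^2\le C\kappa^2\,\nu\,\varepsilon(\nu). \tag{3}
$$
*Moreover, with explicit constants,*
$$
\big(E\|\tilde\beta-\hat\beta\|_H^2\big)^{1/2}\le\sqrt V+2d\kappa. \tag{4}
$$

*Remarks on Theorem 1.* (a) The expectations are unconditional. No event is discarded, and $p_i^*$ may be zero for most of the data.

(b) A term of order $d\kappa^2$ is unavoidable. Take $X=I_d$, $\gamma=0$ and $\tau_i=\tau\le y_i$. Then $V=0$ and $\tilde\beta_i=y_i-\tau U_i$, so the risk is $d\kappa^2/3$.

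(c) The second branch of $\varepsilon$ does not involve $d$. By working in the span of the $n$ feature vectors, one can therefore apply (3) to kernel ridge regression. There $\tilde\beta$ is a kernel expansion on $S$.

We first apply the theorem to the probabilities of [1]. Let $\Sigma_n=X^TX/n$. The error bound in [1] is proportional to $\sigma_b$, where $\sigma_b^2=n^{-2}\sum_i\|x_i\|^2e_i^2/\pi_i$ for a probability vector $\pi$. The smallest value of $\sigma_b$ is $\sigma_*=n^{-1}\sum_i\|x_i\||e_i|$.

**Corollary 1.** *If $\gamma=0$, $\tau_i=\tau/\|x_i\|$ and $r\ge d$, then*
$$
E\|\tilde\beta-\hat\beta\|^2\le\Big\{1+C\Big(\frac dr\Big)^{1/4}\Big\}\frac{\sigma_*^2}{r\,\lambda_{\min}^2(\Sigma_n)},
\qquad E|S\triangle S^*|\le C\sqrt{r\bar d}.
$$

Thus the bound of [1] holds in mean square, with the smallest $\sigma_b$ and with leading factor one. The expected subsample size is $r(1+o(1))$ once $r/\bar d\to\infty$. The sample size condition in [1] requires at least $r\gtrsim\bar d^{\,2}\log d$, and it cannot be met if a pilot residual vanishes.

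Measuring gradients in the $H^{-1}$ norm removes all dependence on conditioning.

**Corollary 2.** *Let $\tau_i=\tau/\sqrt{h_i}$. Then $V$ equals*
$$
V_{\rm opt}(r)=\min\Big\{\sum_ih_i\Big(\frac{e_i^2}{p_i}-e_i^2\Big):\ 0\le p_i\le1,\ \sum_ip_i=r\Big\}.
$$
*If $v\ge d_\gamma$, then*
$$
\Big|\frac{E\|\tilde\beta-\hat\beta\|_H^2}{V_{\rm opt}(r)}-1\Big|\le C\varepsilon(v).
$$
*If $r\ge d_\gamma$, then*
$$
E\|\tilde\beta-\hat\beta\|_H^2\le\{1+C\varepsilon(r)\}\frac{\big(\sum_i\sqrt{h_i}\,|e_i|\big)^2}{r},
\qquad E|S\triangle S^*|\le Cr\,\varepsilon(r)^2 .
$$

Corollary 2 answers our question. As $v/d_\gamma\to\infty$, the self-piloted procedure selects almost the same points as the oracle, and its risk is asymptotic to the optimal variance. Here $v\ge r/2$ whenever all $p_i^*\le1/2$.

By the Cauchy–Schwarz inequality, $(\sum_i\sqrt{h_i}|e_i|)^2\le d_\gamma\sum_ie_i^2$, and the left side can be smaller by an arbitrarily large factor. This version needs leverage scores. Since Theorem 1 allows any scales, it also covers approximate scores.

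## 5 Examples

We compare self-piloting with fixed probabilities on three examples that can be worked out by hand. In all of them $\gamma=0$.

**An exact pilot can be inefficient.** Let $d=1$ and $x_i=1$. Let $m$ responses equal $1$, let $m$ equal $-1$, and let the rest be zero. Suppose that $1\ll r\ll m$. With pilot $\hat\beta=0$, steps (a)–(c) average about $r$ of the nonzero responses. The risk in the $H$ norm is $(1+o(1))n/r$, if the pilot is returned when the subsample is empty. By Corollary 2, the self-piloted risk is $(1+o(1))(2m/n)^2n/r$. The ratio $(n/2m)^2$ is unbounded.

**Fixed probabilities need $d\log d$ points.** Let each coordinate vector occur $2m$ times as a row, $m$ times with residual $1$ and $m$ times with residual $-1$. Take any Poisson design of expected size $r$ that gives identical points equal probabilities. Let $r_j$ be the expected number of points selected for coordinate $j$. As $m\to\infty$, the subsample has full rank with probability
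$$
\prod_j(1-e^{-r_j})+o(1)\le\exp(-de^{-r/d})+o(1).
$$
For $r\le\frac12d\log d$, the bound is at most $e^{-\sqrt d}+o(1)$. Corollary 2 gives the optimal risk here as soon as $r/d\to\infty$, because the unselected points also constrain a self-piloted fit.

**The usual fixed rules have no uniform mean square bound.** Take the rows $(1,0)$, $(0,1)$ and $(1,\eta)$, each $m$ times with response $1$ and $m$ times with response $-1$. Fix $r\le m$ and let $\eta\to0$. Uniform, leverage and exact-pilot gradient probabilities all stay away from $0$ and $1$, as do their mixtures. So with probability bounded below, the subsample consists of one point $((1,0),1)$ and one point $((1,\eta),-1)$. Its fit has second coordinate $-2/\eta$, and the risk diverges. The bound (4) stays finite.

## 6 Conclusion

Requiring gradient-based sampling to reproduce its own pilot turns it into a convex problem. The solution has the risk predicted by first-order optimal subsampling, uniformly over data sets, once the subsample is large compared with the effective dimension. We do not claim that the exponents $1/4$ and $1/6$ in the remainder are optimal. We also leave open whether working sets of size $O(r)$ suffice to compute the fixed point in one pass throughout the range $r\gg d$.

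## Supplementary: Technical Results

### S.1 Proofs of Propositions 1 and 2

*Proposition 1.* If $e_i(\beta)\neq0$, then
$$
e_i(\beta)/p_i(\beta)=\operatorname{sign}(e_i(\beta))\max\{\tau_i,|e_i(\beta)|\}.
$$
Differentiating (2) shows that the subdifferential of $\rho_i$ at $e_i(\beta)$ consists exactly of the values $s_ie_i(\beta)/p_i(\beta)$ with $s_i$ admissible. Hence $0\in\partial L_U(\beta)$ if and only if
$$
\sum_i\frac{s_i}{p_i(\beta)}e_i(\beta)x_i=\gamma\beta \tag{A.1}
$$
for some admissible $s_i$. This is the normal equation of (1) at $b=\beta$.

We have $L_U(\beta)\ge\frac12\sum_i(|e_i(\beta)|-\tau_i)_+^2+\frac\gamma2\|\beta\|^2$, which is coercive. Also $L_U(0)$ is bounded uniformly in $U$. This gives existence and boundedness. Integrating over $U_i$ gives $E\rho_i(t)=t^2/2$.

Finally, consider a linearly dependent set of rows, and fix a nontrivial relation $\sum c_ix_i=0$ on it. If all these rows are ties at some $\beta$, then $\sum c_i(y_i\pm\tau_iU_i)=0$ for some choice of signs. This has probability zero, and there are finitely many sets and signs. ∎

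*Proposition 2.* If $i\notin A(R)$ and $\|\beta-\beta_0\|<R$, then $|e_i(\beta)|<\tau_iU_i$. So the restricted and full objectives agree on this open ball. The restricted objective has a minimizer, since it is coercive modulo the directions on which it does not depend.

Order points first by objective value and then by norm. For a convex objective, a point that is locally best in this order is globally best, because moving toward a better point improves it at once. Thus, if the smallest-norm minimizer of either problem lies in the ball, it is also that of the other. The algorithm therefore stops at the first $R>\|\tilde\beta-\beta_0\|$ and returns $\tilde\beta$.

The size bound follows by summing
$$
P(R_i<R)\le p_i^*+(R+\|\beta_0-\hat\beta\|)\|x_i\|/\tau_i .\qquad\blacksquare
$$

### S.2 Lemmas for proving Theorem 1

Put
$$
z_i=H^{-1/2}x_i,\qquad \Delta=H^{1/2}(\tilde\beta-\hat\beta),\qquad \delta_i=z_i^T\Delta=e_i-e_i(\tilde\beta).
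$$
Then $\|z_i\|^2=h_i$ and $\sum_iz_iz_i^T\preceq I$. The sampling errors in the weighted residuals at $\tilde\beta$ and at $\hat\beta$ are
$$
\tilde\xi_i=\tau_i\operatorname{sign}(e_i(\tilde\beta))\{s_i-p_i(\tilde\beta)\},\qquad
\xi_i^*=\tau_i\operatorname{sign}(e_i)\big(1\{U_i<p_i^*\}-p_i^*\big).
$$
Subtracting $\sum_ie_ix_i=\gamma\hat\beta$ from (A.1) gives $\Delta=\sum_iz_i\tilde\xi_i$. Define
$$
W=\sum_iz_i\xi_i^*=H^{1/2}(\beta^{\rm lin}-\hat\beta),\qquad \zeta_i=\tilde\xi_i-\xi_i^*.
$$
Then
$$
\Delta-W=\sum_iz_i\zeta_i. \tag{A.2}
$$

Lemmas 1 and 2 reduce the analysis of (A.2) to sums over ties. Lemma 3 bounds those sums. We write $E_i$ and $P_i$ for integration over $U_i$ with all other $U_j$ fixed.

**Lemma 1.** *Fix $U_j$ for $j\ne i$. There are a sign $\varsigma$ and numbers $a,b$, with either $0\le a\le b\le1$ or $a=b>1$, such that*
$$
e_i(\tilde\beta)=\varsigma\,\tau_i\min\{b,\max\{a,U_i\}\}\qquad\text{for all }U_i\in(0,1).
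$$

*Proof.* Rescale $y$ and all the scales so that $\tau_i=1$. Suppose first that $\gamma>0$. The residual $e_i(\tilde\beta)$ is the unique minimizer of $\phi(t)+(|t|-U_i)_+$, where
$$
\phi(t)=\tfrac12(|t|-1)_+^2+\min_{\beta:\,e_i(\beta)=t}\Big\{\sum_{j\ne i}\rho_j(e_j(\beta))+\frac\gamma2\|\beta\|^2\Big\}.
$$
The function $\phi$ is strongly convex and does not depend on $U_i$. After a reflection, assume that its minimizer $b$ is nonnegative. The minimizer $a$ of $\phi(t)+|t|$ then lies in $[0,b]$. There are three cases.

- If $U_i\ge b$, both terms are minimized at $b$.
- If $U_i\le a$, the objective is at least $\phi(t)+|t|-U_i$, with equality at $a$. So the minimizer is $a$.
- If $a<U_i<b$, every subgradient of $\phi$ at $U_i$ lies in $[-1,0]$. The hinge has subdifferential $[0,1]$ there. So the minimizer is $U_i$.

As $\gamma\downarrow0$, the ridge minimizer converges, for each $U$, to the smallest-norm minimizer for $\gamma=0$. Along a subsequence the sign is constant and $a,b$ converge in $[0,\infty]$. The limit of $a$ is finite because the residuals converge. So the formula also holds for $\gamma=0$.

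Finally, replace $b$ by $\max\{a,\min\{b,1\}\}$. This does not change the formula on $(0,1)$. ∎

**Lemma 2.** *Let $q_i=P_i(i\in B)$. Almost surely,*

(i) $|E_i\zeta_i|\le\tau_iq_i$;

(ii) $|E_i(\zeta_i\delta_i)|\le2\tau_iE_i\big(1\{i\in B\}|\delta_i|\big)$;

(iii) $E_i|\zeta_i|\le2E_i|\delta_i|+4\tau_iq_i$;

(iv) $P_i(i\in S\triangle S^*)\le E_i|\delta_i|/\tau_i+2q_i$.

*Proof.* By scaling and reflection, assume $\tau_i=1$ and $\varsigma=1$. Drop the index $i$, so that $E$ now means $E_i$. Write
$$
T=\min\{b,\max\{a,U\}\},\qquad p(t)=\min\{1,|t|\},\qquad
\xi(t)=\operatorname{sign}(t)\big(1\{U<p(t)\}-p(t)\big).
$$
Then $\xi^*=\xi(e)$ and $\delta=e-T$. The function $t+\xi(t)$ is nondecreasing in $t$ and has mean $t$. Therefore
$$
E|\xi(t)-\xi(t')|\le2|t-t'|. \tag{A.3}
$$

If $a=b>1$, then $T$ is constant, $q=0$, $s=1$ and $\tilde\xi=\xi(a)=0$. The left sides of (i) and (ii) vanish. Claim (iii) follows from (A.3), and (iv) follows because $p$ is 1-Lipschitz.

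Now let $b\le1$. A tie occurs exactly when $U\in[a,b]$, so $q=b-a$. The variable $\tilde\xi$ equals $1-a$ on $(0,a)$, equals $s(U)-U$ on $[a,b]$, and equals $-b$ on $(b,1)$. For any affine function $f$,
$$
\begin{aligned}
E[\tilde\xi f(T)]
&=a(1-a)f(a)-b(1-b)f(b)+\int_a^b(s(u)-u)f(u)\,du\\
&=\int_a^b\big\{(s(u)+u-1)f(u)-u(1-u)f'(u)\big\}\,du .
\end{aligned}\tag{A.4}
$$
Since $|s(u)+u-1|\le1$ and $E\xi^*=0$, the choice $f=1$ proves (i).

For (ii), define
$$
k(u,t)=E[\xi(t)1\{U<u\}]=\operatorname{sign}(t)\{\min(u,p(t))-up(t)\}.
$$
This function is 1-Lipschitz in $t$, and $k(u,u)=u(1-u)$. From $T=b-\int_a^b1\{U<u\}\,du$ we get
$$
E[\xi^*(T-e)]=-\int_a^bk(u,e)\,du .
$$
Subtract this from (A.4) with $f(u)=u-e$:
$$
E[\zeta(T-e)]=\int_a^b\big\{(s(u)+u-1)(u-e)+k(u,e)-k(u,u)\big\}\,du .
$$
The absolute value is at most $2\int_a^b|u-e|\,du$, which proves (ii).

For (iii), note that $|\tilde\xi-\xi(a)|$ is zero on $(0,a)$, at most $1$ on $[a,b]$, and equal to $q$ on $(b,1)$. Its mean is thus at most $2q$. Combine this with (A.3) and $|a-e|\le E|T-e|+q$.

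For (iv), outside a tie the point is selected exactly when $U<a$. So the probability in question is at most $q+|p(a)-p(e)|\le E|T-e|+2q$. ∎

For a random vector $w$, define
$$
J(w)=E\sum_{i\in B}\tau_i|z_i^Tw|.
$$
The bound $|B|\le d$ gives $J(w)\le d\kappa E\|w\|$, which is enough when $r\gg d^2$. To reach $r\gg d$, we show that few ties can be aligned with $w$, even when $w$ depends on the whole sample. Put $\kappa_i=\tau_i\sqrt{h_i}$.

**Lemma 3.** *Suppose that $\kappa=1$. Let $w\in\mathbb R^d$ be any measurable function of $U$, and let $Q\ge\max\{d_\gamma,\ E\|\Delta\|^2+E\|w\|^2\}$. Then*
$$
E\sum_{i\in B}\kappa_i\le CQ\,\varepsilon(Q)^4,\qquad J(w)\le CQ\,\varepsilon(Q).
$$

*Proof.* Let $\bar z_i=z_i/\sqrt{h_i}$, and define
$$
N(t)=\sum_{i\in B}\kappa_i1\{|\bar z_i^Tw|\ge t\}.
$$
Then $J(w)=\int_0^\infty EN(t)\,dt$.

Fix $t\ge0$ and $\sigma>0$. For deterministic $\theta,\theta'\in\mathbb R^d$, define a weighted count of near-ties and a bound for its mean:
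$$
\begin{aligned}
K(\theta,\theta')&=\sum_i\kappa_i\,1\{|\bar z_i^T\theta'|\ge t\}\,
1\Big\{\big|\tau_iU_i-|e_i-z_i^T\theta|\big|\le\sigma\sqrt{h_i}\Big\},\\
M(\theta')&=2\sigma\sum_ih_i1\{|\bar z_i^T\theta'|\ge t\}.
\end{aligned}
$$
The last indicator in $K$ has probability at most $2\sigma\sqrt{h_i}/\tau_i$, so $EK\le M$. The summands of $K$ are independent and lie in $[0,1]$. Since $e^x\le1+2x$ on $[0,1]$,
$$
E\exp\{K(\theta,\theta')-2M(\theta')\}\le1. \tag{A.5}
$$

We use the Donsker–Varadhan inequality: for probability measures $\mu,\mu_0$ and bounded measurable $\Phi$,
$$
\int\Phi\,d\mu\le{\rm KL}(\mu\,\|\,\mu_0)+\log\int e^\Phi\,d\mu_0 .
$$
Apply it for each realization of $U$, with
$$
\Phi=K-2M,\qquad \mu_0=\mathcal N(0,\sigma^2I_{2d}),\qquad \mu=\mathcal N\big((\Delta,w),\sigma^2I_{2d}\big).
$$
The divergence is $(\|\Delta\|^2+\|w\|^2)/(2\sigma^2)$. The measure $\mu_0$ does not depend on $U$, so (A.5) and Jensen's inequality show that the logarithm has nonpositive mean. Hence
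$$
E\int K\,d\mu\le2E\int M\,d\mu+\frac Q{2\sigma^2}.
$$

Suppose that $i$ is counted in $N(t)$. Then $\tau_iU_i=|e_i-z_i^T\Delta|$. Under $\mu$, the events $|\bar z_i^T(\theta-\Delta)|\le\sigma$ and $|\bar z_i^T\theta'|\ge t$ are independent, with probabilities at least $2/3$ and $1/2$. When both occur, $i$ is counted in $K$. Thus $\int K\,d\mu\ge N(t)/3$. With an independent standard normal $Z$, we obtain
$$
EN(t)\le12\sigma\sum_ih_iP\big(|\bar z_i^Tw+\sigma Z|\ge t\big)+\frac{3Q}{2\sigma^2}. \tag{A.6}
$$

Take $t=0$ and $\sigma=(Q/d_\gamma)^{1/3}$. Together with $N(0)\le|B|\le d$, this gives
$$
EN(0)\le14\min\{d,\ d_\gamma^{2/3}Q^{1/3}\}=14\,Q\,\varepsilon(Q)^4,
$$
which is the first claim.

For $t\ge1$, take $\sigma=t^{2/3}$. The event in (A.6) requires $|\bar z_i^Tw|\ge t/2$ or $|Z|\ge t^{1/3}/2$. Also $\sum_ih_i(\bar z_i^Tw)^2\le\|w\|^2$. Markov's inequality therefore gives
$$
EN(t)\le50\,Q\,t^{-4/3}+12\,d_\gamma\,t^{2/3}P(|Z|\ge t^{1/3}/2).
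$$
The last term has integral at most $Cd_\gamma$ over $[1,\infty)$.

Split the integral for $J(w)$ at $t_0=\varepsilon(Q)^{-3}\ge1$:
$$
J(w)\le t_0\,EN(0)+150\,Q\,t_0^{-1/3}+Cd_\gamma\le CQ\,\varepsilon(Q).
$$
The last step uses $d_\gamma\le Q\varepsilon(Q)^4\le Q\varepsilon(Q)$. ∎

### S.3 Proof of Theorem 1

Rescale $y$ and all $\tau_i$ so that $\kappa=1$. Let $\mathcal R=E\|\Delta\|^2$, which is finite by Proposition 1. By (A.2) and Lemma 2(ii),
$$
|E\langle\Delta-W,\Delta\rangle|\le2J(\Delta). \tag{A.7}
$$
Since $E\|W\|^2=V$, it follows that
$$
\mathcal R\le\sqrt{V\mathcal R}+2J(\Delta). \tag{A.8}
$$
The bound $J(\Delta)\le d\sqrt{\mathcal R}$ now proves (4).

If $\mathcal R\ge\nu$, apply Lemma 3 with $w=\Delta$ and $Q=2\mathcal R$. Dividing (A.8) by $\mathcal R$ gives
$$
1\le(\nu/\mathcal R)^{1/2}+C(\nu/\mathcal R)^{1/6}.
$$
So $\mathcal R\le C\nu$ in all cases. We may therefore apply Lemma 3 to both $w=\Delta$ and $w=W$, with $Q$ a universal multiple of $\nu$. Because $\varepsilon$ is decreasing and $\varepsilon(\nu)\le1$,
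$$
J(\Delta)+J(W)+E\sum_{i\in B}\kappa_i\le C\nu\,\varepsilon(\nu). \tag{A.9}
$$

Next let $W_{-i}=W-z_i\xi_i^*$, which does not depend on $U_i$. Then $z_i^TW=z_i^TW_{-i}+h_i\xi_i^*$, and $|\xi_i^*|\le\tau_i$. By Lemma 2(i),
$$
\begin{aligned}
|E(\zeta_iz_i^TW_{-i})|
&\le\tau_iE\big(1\{i\in B\}|z_i^TW_{-i}|\big)\\
&\le\tau_iE\big(1\{i\in B\}|z_i^TW|\big)+\kappa_i^2P(i\in B).
\end{aligned}
$$
By Lemma 2(iii),
$$
h_i|E(\zeta_i\xi_i^*)|\le2\kappa_i\sqrt{h_i}\,E|\delta_i|+4\kappa_i^2P(i\in B).
$$
Sum over $i$, using $\kappa_i\le1$ and $\sum_i\sqrt{h_i}|\delta_i|\le\sqrt{d_\gamma}\|\Delta\|$. This gives
$$
|E\langle\Delta-W,W\rangle|\le J(W)+5E\sum_{i\in B}\kappa_i+2\sqrt{d_\gamma\mathcal R}\le C\nu\,\varepsilon(\nu), \tag{A.10}
$$
where we used (A.9) and $(d_\gamma/\nu)^{1/2}\le\varepsilon(\nu)$.

Finally,
$$
\mathcal R-V=E\langle\Delta-W,\Delta+W\rangle,\qquad
E\|\tilde\beta-\beta^{\rm lin}\|_H^2=E\langle\Delta-W,\Delta-W\rangle .
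$$
So (A.7), (A.9) and (A.10) prove (3). ∎

### S.4 Proofs of Corollaries 1 and 2

We have $V=\sum_i\kappa_i^2p_i^*(1-p_i^*)\le\kappa^2r$. If $r\ge d_\gamma$, then $\nu\le r$. Since $t\varepsilon(t)$ is increasing, Theorem 1 gives
$$
\mathcal R\le\kappa^2r\{1+C\varepsilon(r)\}. \tag{A.11}
$$
By Lemma 2(iv) and the Cauchy–Schwarz inequality,
$$
E|S\triangle S^*|\le\Big(\mathcal R\sum_i\tau_i^{-2}\Big)^{1/2}+2E|B|. \tag{A.12}
$$

*Corollary 1.* Let $\lambda=\lambda_{\min}(H)=n\lambda_{\min}(\Sigma_n)$. Then $\kappa^2\le\tau^2/\lambda$, so (A.11) gives
$$
E\|\tilde\beta-\hat\beta\|^2\le\mathcal R/\lambda\le\{1+C\varepsilon(r)\}\,\tau^2r/\lambda^2 .
$$
Also $r\le\sum_i\|x_i\||e_i|/\tau$, that is, $\tau\le n\sigma_*/r$. This proves the risk bound. In (A.12), use $\sum_i\tau_i^{-2}=\operatorname{tr}(H)/\tau^2$ and $|B|\le d\le\sqrt{r\bar d}$. ∎

*Corollary 2.* The number $p_i^*$ minimizes $h_ie_i^2/p+\tau^2p$ over $p\in[0,1]$. Summing over $i$ shows that $V=V_{\rm opt}(r)$, as in [4].

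All $\kappa_i$ equal $\tau$, so $V=\tau^2v$. If $v\ge d_\gamma$, then $\nu=v$, and (3) is the two-sided claim.

If $r\ge d_\gamma$, combine (A.11) with $\tau\le\sum_i\sqrt{h_i}|e_i|/r$ to get the upper bound on the risk. In (A.12), the first term is at most $C\sqrt{rd_\gamma}\le Cr\varepsilon(r)^2$. After rescaling to $\tau=1$, Lemma 3 with $w=0$ and $Q=Cr$ gives $E|B|\le Cr\varepsilon(r)^4\le Cr\varepsilon(r)^2$. ∎
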